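# Optimal Bounds on Membership Leakage from the Absolute Generalization Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model with a large expected generalization gap is vulnerable to membership inference. Del Grosso, Pichler, Palamidessi and Piantanida quantified this for bounded, sub-Gaussian and exponentially tail-bounded losses. However, the expected gap can vanish for an algorithm that does not generalize at all, and their bounds are then vacuous. We strengthen their result in two steps. First, we determine the exact trade-off between the expected gap and the success of the Bayesian attacker, for every prior and every tail bound. Second, we replace the expected gap by the expected *absolute* gap. This is known to be impossible when the attacker sees a single candidate record. When it sees $k\ge1$ further candidates, whose membership may be unknown, we determine the optimal trade-off up to universal constants, for every $k$, every sample size and every Orlicz condition on the loss. The bound is achieved by an explicit black-box attack and extends to the tails of the gap.

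**Keywords:** Membership Inference, Generalization, Privacy.

## 1. Introduction

A Machine Learning model can reveal which records were used to train it, and Membership Inference Attacks (MIAs) are the standard way to measure this risk. A basic principle of the area is that poor generalization forces leakage. Del Grosso et al. [1, Theorems 2–4] prove it in the following form: if $G$ is the difference between population and training risk, then the success probability of the Bayesian attacker is at least an explicit function of $|\mathbb EG|$.

A small value of $|\mathbb EG|$ does not mean that the algorithm generalizes, since positive and negative gaps can cancel across training runs. One would like the same principle with $\mathbb E|G|$, or with the tails of $G$. Harutyunyan, Ver Steeg and Galstyan [2] showed that this fails for an attacker who examines one record in isolation.

Attackers usually hold a list of candidates. We show that this restores the principle, even if nobody tells the attacker which candidates are members, and we find the optimal quantitative form. For example, take a bounded loss with $\mathbb E|G|=g$ above the sampling error $n^{-1/2}$. Give the attacker $k\ge1$ further candidates, each a member with probability $1/2$. The smallest advantage that an algorithm can then concede is of order $\min\{g,\sqrt k\,g^2\}$.

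### 1.1. Summary of Contributions

**1.** *The exact bound for the expected gap.* Theorem 1 implies Theorems 2–4 of [1], improves the last two, and is attained in the original game for every sample size. It also allows $|\mathbb EG|$ to be replaced by $\mathbb E|G|$, at an additive cost of order $k^{-1/2}$.

**2.** *The optimal bound for the absolute gap.* Theorem 2, our main result, removes this additive cost. It gives matching upper and lower bounds for every $k\ge1$ and every Orlicz class of losses, including those with infinite variance. The resulting rates have up to three regimes in $k$ and change form at the fourth moment (Corollary 1).

**3.** *Tails of the gap.* Theorem 3 bounds every quantile of $|G|$ by the advantage of the attacker.

**4.** *An explicit attack.* The leakage in Theorems 2 and 3 is exposed by an attack that uses only loss values and two tuning parameters (Section 3.3).

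### 1.2. Related Work

**Privacy Leakage and the Expected Gap:** Yeom et al. [3] gave an attack whose advantage is proportional to the expected gap of a bounded loss. Bentley et al. [4] treated the 0–1 loss with unequal priors, and [1] covered general priors and unbounded losses. For bounded losses, related inequalities appear as total variation generalization bounds [5, 6]. Aubinais, Gassiat and Piantanida [7] express the optimal success as an $f$-divergence and bound it for procedures with small training loss. These results do not control $\mathbb E|G|$.

**Generalization in Probability:** The closest work is [2]. Besides the counterexample above, it bounds $\mathbb EG^2$, for bounded losses, by the information the model holds about pairs of training records. Written in total variation, that argument gives the order $g^2$ for a bounded loss and one known member. Its extension in [2] to larger subsets gains nothing from their size. We borrow the idea of expanding $G^2$ over pairs. The gain with $k$, the treatment of unbounded losses and the matching constructions are, to our knowledge, new.

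Alabdulmohsin [8] states a tail bound in terms of single-record total variation. For a fixed data distribution such a bound conflicts with [2], and we do not use it. Other bounds on $|G|$ assume worst-case stability [9] or limit the information about the whole training set ([10] and [1, Theorem 5]).

**Attacks on Several Candidates:** Games with many candidates underlie one-run privacy auditing [11, 12]. The reference samples studied in [13] play a different role: they are independent of the training set and serve to learn the data distribution.

**Techniques:** Our attack combines a correlation score, as in tracing attacks [14], with a stopping rule in the style of Wald [15]. One construction is analyzed by the second moment method for mixtures [16].

## 2. Preliminaries

### 2.1. Learning and Generalization

The training set $\mathbf Z=(Z_1,\dots,Z_n)$ is i.i.d. with law $p_Z$. A randomized algorithm maps it to parameters $\hat\theta$, and $\varrho(\theta,z)\in\mathbb R$ is the measurable loss of model $\theta$ at record $z$. An *instance* consists of $p_Z$, the algorithm and the loss.

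**Definition 1 (Generalization gap).** The gap of the trained model is
$$G=\int\varrho(\hat\theta,z)\,p_Z(dz)-\frac1n\sum_{j=1}^n\varrho(\hat\theta,Z_j).$$

Its mean is the quantity $\mathcal E_{\mathrm G}$ of [1]. We write $\mathcal G=\sigma(\hat\theta,\mathbf Z)$.

### 2.2. Attack Model and Assumptions

**Definition 2 (MIA with companions).** Fix $0\le k\le n-1$, $\beta\in(0,1]$ and a prior $p=1-q\in(0,1)$. Draw, independently of each other and of $\mathcal G$:

- a uniform permutation $\pi$ of $[n]$;
- fresh records $Z_0',Z_1',\ldots$ with law $p_Z$;
- bits $T\sim\mathrm{Ber}(p)$ and $B_1,B_2,\ldots\sim\mathrm{Ber}(\beta)$.

The *target* $S_0$ is $Z_{\pi(n)}$ if $T=1$ and $Z'_0$ otherwise. The *companion* $S_i$ is $Z_{\pi(i)}$ if $B_i=1$ and $Z_i'$ otherwise. The attacker sees $O=(\hat\theta,S_0,\dots,S_k)$ and guesses $T$.

The case $k=0$ is the MIA of [1]. If $\beta=p$, the attacker holds $k+1$ interchangeable candidates. If $\beta=1$, it knows $k$ members. In all cases the records it holds are independent of $T$, as [1] requires of side information. As in [1], the attacker knows the instance.

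Let $R=\varrho(\hat\theta,S_0)$, and let $\mathbb E_t$ denote expectation given $T=t$, so that $\mathbb EG=\mathbb E_0R-\mathbb E_1R$. Let $\mathcal P_k$ be the success probability of the Bayesian attacker.

The *advantage* of a randomized attack $\varphi$ is $\mathbb E_1\varphi-\mathbb E_0\varphi$. Its maximum, $\Delta_k$, is the total variation distance between the laws of $O$ given $T=1$ and given $T=0$. For $p=1/2$ we have $\mathcal P_k=(1+\Delta_k)/2$.

## 3. Main Results

### 3.1. The Exact Bound for the Expected Gap

Let $U:(0,1)\to[0,\infty)$ be non-increasing and integrable. We call $U$ a *tail envelope* if $\mathrm P\{|R|>U(u)\}\le u$ for all $u$.

Put $P_{\mathrm m}=\max\{p,q\}$. For $s\in[P_{\mathrm m},1]$, let $b_s$ be the non-increasing step function on $(0,1)$ that takes the values
$$\frac1p,\qquad\frac1q,\qquad\frac{|p-q|}{2pq}$$
on intervals of respective lengths $s-q$, $s-p$ and $2(1-s)$. Define
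$$\Lambda(s)=\int_0^1U(u)\,b_s(u)\,du .$$

**Theorem 1 (Arbitrary tails and priors).** *Let $U$ be a tail envelope, and let $\sigma^2\le\infty$ be the variance of the loss at a companion. For every $0\le k\le n-1$,*
$$g_k:=\max\Big\{|\mathbb EG|,\ \mathbb E|G|-\frac{\sigma}{\beta\sqrt{k+1}}\Big\}\le\Lambda(\mathcal P_k).\tag{1}$$
*Conversely, fix $n$, $p$, $U$ and $s\in[P_{\mathrm m},1)$ with $(1-s)/q$ rational. Some instance with tail envelope $U$ has $\mathcal P_0=s$ and $\mathbb EG=\Lambda(s)$.*

*Proof.* Let $s=\mathcal P_k$ and $\eta=\mathrm P\{T=0\mid O\}$, so that $\mathbb E\eta=q$ and $\mathbb E\min\{\eta,1-\eta\}=1-s$. Round $\eta$ at random, without bias, to an endpoint $\eta'$ of whichever of $[0,\frac12]$ and $[\frac12,1]$ contains it. This preserves both expectations. Hence $\eta'$ equals $0$, $1$, $\frac12$ with probabilities $s-q$, $s-p$, $2(1-s)$.

For any function $\varepsilon(O)\in[-1,1]$, Bayes' rule, Jensen's inequality and the Hardy–Littlewood rearrangement inequality give
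$$\mathbb E_0[\varepsilon R]-\mathbb E_1[\varepsilon R]=\frac{\mathbb E[\varepsilon R(\eta-q)]}{pq}\le\frac{\mathbb E\big[|R|\,|\eta'-q|\big]}{pq}\le\Lambda(s).\tag{2}$$
Taking $\varepsilon=\pm1$ bounds $|\mathbb EG|$.

For the analysis, draw one more companion $S_{k+1}$ by the rule of Definition 2. For $1\le i\le k+1$, put
$$Y_i=\int\varrho(\hat\theta,z)\,p_Z(dz)-\varrho(\hat\theta,S_i),\qquad A_i=\mathbb E[Y_i\mid\hat\theta,S_1,\dots,S_{i-1}].$$
The sign $\varepsilon_i$ of $A_i$ is a function of $O$. Given $\pi(1),\dots,\pi(i-1)$, the indices $\pi(i)$ and $\pi(n)$ have the same law. Therefore
$$\mathbb E|A_i|=\mathbb E[\varepsilon_iY_i]=\beta\big(\mathbb E_0[\varepsilon_iR]-\mathbb E_1[\varepsilon_iR]\big)\le\beta\Lambda(s).$$
The $Y_i-A_i$ are martingale differences with variance at most $\sigma^2$, and $\mathbb E[Y_i\mid\mathcal G]=\beta G$. Thus
$$\beta(k+1)\,\mathbb E|G|\le\mathbb E\Big|\sum_{i=1}^{k+1}Y_i\Big|\le\sigma\sqrt{k+1}+\beta(k+1)\Lambda(s),$$
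which proves (1). The converse is proved in Appendix A. ∎

To compare with [1], take $U$ to be the decreasing rearrangement of $|R|$. We have $\int b_s=2(1-(1-s)/P_{\mathrm m})$ and $b_s\le1/(1-P_{\mathrm m})$. Using $U\le r+(U-r)_+$ in (1) gives, for every $r>0$,
$$\mathcal P_k\ge P_{\mathrm m}\Big(\frac{g_k}{2r}-\frac{\mathbb E(|R|-r)_+}{2r(1-P_{\mathrm m})}-1\Big)+1 .$$
For $k=0$ this contains Theorems 2–4 of [1], whose last two use a bound on the larger quantity $\mathbb E[|R|\mathbf 1\{|R|\ge r\}]$. The converse shows that nothing more can be deduced from $|\mathbb EG|$ and a tail bound.

### 3.2. The Absolute Gap and the Success of the Attacker

The second term in (1) is useless when $\mathbb E|G|\le\sigma/(\beta\sqrt{k+1})$. We now determine the trade-off over the whole range. From here on, $p=1/2$.

Let $\Phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\Phi(0)=0$ and $\Phi(1)=1$. The condition $\mathbb E\Phi(|R|)\le1$ covers, after rescaling, the three loss classes of [1] and all moment conditions of order at least one. For $0<w\le1$, define
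$$L(w)=\sup\{t:\Phi(t)\le1/w\}.$$
This is the largest size the loss may have throughout an event of probability $w$. For $\Delta\ge0$, put
$$x_\Delta(w)=\Delta+\sqrt{\frac{\Delta\,(1+\sqrt{kw})}{\beta k}}+\sqrt{\frac wn},\qquad \Gamma(\Delta)=\sup_{0<w\le1}L(w)\min\{w,x_\Delta(w)\}.$$
Let $\mathcal C(\Phi,\Delta)$ be the class of instances with $\mathbb E\Phi(|R|)\le1$ and $\Delta_k\le\Delta$.

**Theorem 2 (Absolute gap).** *For every $\Phi$, $1\le k\le n-1$, $\beta\in(0,1]$ and $\Delta\ge0$,*
$$\frac1{24}\,\Gamma(\Delta)\ \le\ \sup_{\mathcal C(\Phi,\Delta)}\mathbb E|G|\ \le\ 270\,\Gamma(\Delta).$$
*If $\mathbb E\Phi(|R|)\le1$ and $\mathbb E|G|>270\,\Gamma(\Delta)$, then the black-box attack of Section 3.3, applied to a truncated loss, has advantage greater than $\Delta$. The lower bound holds even among instances with a non-negative loss and $\mathbb EG=0$.*

The same argument controls rare large gaps. For $\delta\in(0,1]$, let $\|G\|_{(\delta)}$ be the average of the decreasing rearrangement of $|G|$ over $(0,\delta)$. This is the mean of $|G|$ over the worst $\delta$-fraction of training runs, and $\mathrm P\{|G|>\|G\|_{(\delta)}\}\le\delta$. Define
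$$\Gamma_\delta(\Delta)=\sup_{0<w\le1}L(\delta w)\min\{w,x_{\Delta/\delta}(w)\},\qquad \Xi_\delta=\sup_{\delta\le w\le1}L(w)\sqrt{\frac{w}{n\delta}} .$$

**Theorem 3 (Tails of the gap).** *In the setting of Theorem 2, for every $\delta\in(0,1]$,*
$$\frac1{24}\,\Gamma_\delta(\Delta)\ \le\ \sup_{\mathcal C(\Phi,\Delta)}\|G\|_{(\delta)}\ \le\ 270\max\{\Gamma_\delta(\Delta),\Xi_\delta\}.$$

Since $\Xi_1=n^{-1/2}\le\Gamma(\Delta)$, the inequalities of Theorem 2 are the case $\delta=1$. The two sides also match for every $\delta$ when $\Phi(t)=t^\alpha$ with $1\le\alpha\le2$. For general $\Phi$ and $\Delta>0$, they match once $n$ is large enough. Both theorems are proved in Appendices C and D.

### 3.3. An Explicit Attack

Suppose that $|\varrho|\le K$, and let $\mu$ be the law, given $\hat\theta$, of the loss at a fresh record. A natural score multiplies the centered loss of the target by the sum of the centered losses of the companions. Its mean grows like $G^2$, but its range is too large to yield the optimal advantage.

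We reduce the range in two ways. We stop the sum when it becomes large, and we replace the product $xy$ by
$$\kappa_y(x)=\frac{xy^3}{x^2+y^2},\qquad\kappa_0\equiv0 .$$
This function is bounded in the target loss $x$. It loses only a factor of two on exchangeable pairs, because
$$\kappa_y(x)+\kappa_x(y)=xy.\tag{3}$$

Let $\mathbb H$ be the Hilbert space of odd functions $h$ for which $\tilde h(t)=h(e^t)$ lies in the Sobolev space $H^1(\mathbb R)$, with norm $\|h\|^2=\frac12\int(\tilde h^2+\tilde h'^2)$. We have $\tilde h(t)^2\le\int|\tilde h\tilde h'|$ and, for $y\neq0$, $\tilde\kappa_y(t)=\frac12y|y|\operatorname{sech}(t-\log|y|)$. Hence
$$\sup_x|h(x)|\le\|h\|,\qquad\|\kappa_y\|=y^2/\sqrt3\le y^2.\tag{4}$$

**The attack with threshold $a>0$.** Put $k'=\lceil k/2\rceil$, $X_i=\varrho(\hat\theta,S_i)$ and $\xi(y)=\kappa_y-\int\kappa_{y'}\,\mu(dy')$.

1. Form the sums $W_j=\sum_{i=1}^j\xi(X_i)\in\mathbb H$.
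2. Let $\tau$ be the first $j\le k'$ with $\|W_j\|>a$, or $k'$ if there is none.
3. Compute the score $\psi=W_\tau(R)+\langle W_\tau,\kappa_R\rangle/(2K^2)$.
4. Answer "member" with probability $\frac12+\psi/(3(a+2K^2))$.

The last step is well defined, since (4) gives $\|W_\tau\|\le a+2K^2$ and $|\psi|\le\frac32\|W_\tau\|$.

**Proposition 1 (Performance of the attack).** *Let $|\varrho|\le K$ and $1\le k\le n-1$, and let $F\in\mathcal G$ have probability $\delta>0$. Put $m_2=\mathbb ER^2$ and $m_4=\mathbb E[R^4\mid F]$. There is a threshold $a$ with the following property. If the attack has advantage at most $\delta D$, where $D\ge0$, then*
$$\mathbb E\big[|G|\,\big|\,F\big]\le192\,DK+33\sqrt{\frac{D\,(K^2+\sqrt{km_4})}{\beta k}+\frac{m_2}{n\delta}} .$$

The proof is in Appendix B.

## 4. Examples

### 4.1. The Expected Gap under Exponential Tails

Suppose $\mathrm P\{|R|\ge r\}\le2e^{-r/(2\sigma_R^2)}$, as in [1, Theorem 4]. Theorem 1, with $U(u)=2\sigma_R^2\log(2/u)$ and $p=1/2$, gives the optimal inequality
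$$|\mathbb EG|\le4\sigma_R^2\,\Delta_0\log(2e/\Delta_0).$$
At $|\mathbb EG|=\sigma_R^2$ it yields $\Delta_0\ge0.054$. The bound of [1], with its free parameter optimized, yields about $0.036$.

### 4.2. The Least Leakage Compatible with a Given Absolute Gap

Let $\Delta^\star(g)$ be the infimum of $\Delta_k$ over instances with $\mathbb E\Phi(|R|)\le1$ and $\mathbb E|G|\ge g$.

**Corollary 1.** *Let $1\le k\le n-1$ and $540\,\Gamma(0)\le g\le1/25$, and put $\lambda=\log(e/g)$. Then $\Delta^\star(g)$ has the order shown below. The constants are universal in the first three rows and depend only on $\alpha$ in the last two, where $d=g^{\alpha/(\alpha-1)}$.*

| Loss | $\Phi(t)$ | Order of $\Delta^\star(g)$ |
|---|---|---|
| Bounded | $t$ on $[0,1]$, then $\infty$ | $\min\{g,\ \beta\sqrt k\,g^2\}$ |
| Sub-Gaussian | $(e^{t^2}-1)/(e-1)$ | $\min\{g/\sqrt\lambda,\ \beta kg^2/\lambda,\ \beta\sqrt k\,g^2\}$ |
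| Exponential tails | $(e^t-1)/(e-1)$ | $\min\{g/\lambda,\ \beta kg^2/\lambda^2,\ \beta\sqrt k\,g^2\}$ |
| Moment $\alpha\ge4$ | $t^\alpha$ | $\min\{d,\ \beta kd^2,\ \beta\sqrt k\,g^2\}$ |
| Moment $1<\alpha\le4$ | $t^\alpha$ | $\min\{d,\ \beta kd^2,\ \beta\sqrt k\,d^{3/2}\}$ |

*Proof.* In each row, $wL(w)$ increases continuously from $0$ to $1$. Let $d=d(g)$ solve $dL(d)=g$, and put
$$A(g)=\min_{d\le w\le1}\ \min\Big\{\frac g{L(w)},\ \frac{\beta kg^2}{L(w)^2(1+\sqrt{kw})}\Big\}.$$
Let $\bar\Gamma$ be $\Gamma$ with the term $\sqrt{w/n}$ omitted, so that $\bar\Gamma(\Delta)\le\Gamma(\Delta)\le\bar\Gamma(\Delta)+\Gamma(0)$. By the definitions, $\Delta\ge A(g)$ implies $\bar\Gamma(\Delta)\ge g$, and $\bar\Gamma(\Delta)>g$ implies $\Delta\ge A(g)/4$. Theorem 2 therefore gives
$$A(g/541)/4\le\Delta^\star(g)\le A(25g).$$
Within a factor of two, $A(g)$ equals
$$\min\Big\{d,\ \beta kd^2,\ \frac{\beta\sqrt k\,g^2}{\max_{d\le w\le1}\sqrt w\,L(w)^2}\Big\}.$$
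The maximum in the denominator is of order one in the first four rows, and is attained at $w=d$ in the last. In the first three rows, $d$ has order $g$, $g/\sqrt\lambda$ and $g/\lambda$. Finally, multiplying $g$ by a constant changes each entry by a bounded factor. ∎

The threshold $\Gamma(0)$ has order $n^{-1/2}$, or $n^{1/\alpha-1}$ if $\alpha<2$. Such a threshold is necessary, since a model that ignores the data can have a gap of this order.

The first entry of each minimum is the order that Theorem 1 guarantees for an *expected* gap $g$. With enough companions, an absolute gap therefore leaks as much. The other entries describe two ways to hide the sign of the gap from fewer companions. The gap can sit on rare large losses, which gives growth linear in $k$, or on losses that many companions exhibit, which gives growth $\sqrt k$.

## 5. Summary and Concluding Remarks

We found the exact form of the bounds of [1] that relate membership leakage to the expected gap, and extended them to the absolute gap with optimal rates. One additional candidate record suffices for this extension, and by [2] it is necessary.

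Two questions remain open. Our universal constants are not optimized. Also, for $\delta<1$, Theorem 3 is tight only when $\Xi_\delta=O(\Gamma_\delta(\Delta))$, and we do not determine the optimal tail bound outside that range.

## Appendix A. Proof of the Converse in Theorem 1

Put $\epsilon=1-s$ and write $\epsilon/q=m/N$ with integers $N\ge m\ge n$. Let $Z=(C,V,V')$ be uniform on $[N]\times[0,1]^2$. The algorithm makes the following independent choices and outputs them:

- a set $M$, uniform among the $m$-subsets of $[N]$ that contain $C_1,\dots,C_n$;
- for each $j$, a number $Y_j$, equal to $V_j$ with probability $1-\epsilon/p$ and to a fresh uniform variable otherwise.

A target has type I if $V\in\{Y_1,\dots,Y_n\}$. Otherwise it has type II if $C\in M$, and type III if $C\notin M$. Almost surely, members have type I or II and non-members have type II or III. Type II has probability $\epsilon/p$ for a member and $\epsilon/q$ for a non-member.

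Given type II, the observation has the same law under both hypotheses. Indeed, by symmetry $(M,C)$ is uniform among pairs with $C\in M$, and $V,V',Y_1,\dots,Y_n$ are independent uniform variables, independent of $(M,C)$. Thus $\eta=0,\frac12,1$ on the three types, which have probabilities $p-\epsilon$, $2\epsilon$, $q-\epsilon$. In particular, $\mathcal P_0=s$.

Each type corresponds to one of the three intervals defining $b_s$, whose length is the probability of that type. Map $V'$ affinely onto this interval and call the result $\tilde V$. Then $\tilde V$ is uniform on $(0,1)$, and $b_s(\tilde V)=|\eta-q|/(pq)$.

Define the loss as $U(\tilde V)$ if $\eta\ge q$, and as $-U(\tilde V)$ otherwise. Then $U$ is a tail envelope, and the identity in (2) gives $\mathbb EG=\Lambda(s)$. ∎

## Appendix B. Proof of Proposition 1

**Notation.** Note that $k/2\le k'\le n/2$. Let $y_j=\varrho(\hat\theta,Z_j)$, and let $\nu$ be the empirical law of $y_1,\dots,y_n$. Define
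$$\chi(y)=\Big(y-\int y'\mu(dy'),\ \frac{\xi(y)}K\Big)\in\mathbb R\oplus\mathbb H,\qquad\bar\chi=\int\chi\,d\nu,$$
$$v=\int\|\chi\|^2d\nu,\qquad u=\beta\int\|\xi\|^2d\nu+(1-\beta)\int\|\xi\|^2d\mu,\qquad\omega=\frac{\mathbb E[\tau\mid\mathcal G]}{k'} .$$
Then $|G|\le\|\bar\chi\|$ and $\|\int\xi\,d\nu\|\le K\|\bar\chi\|$.

Given $\mathcal G$, the law of $R$ is $(\mu+\nu)/2$. By (4), $\|\kappa_y\|^2\le y^4$ and $\|(y,\kappa_y/K)\|^2\le2y^2$ for $|y|\le K$. The inequality $\|h-h'\|^2\le2\|h\|^2+2\|h'\|^2$ then gives
$$\mathbb Ev\le8m_2,\qquad\mathbb E[u\mid F]\le4m_4.\tag{5}$$

Let $\mathcal G_i$ be generated by $\mathcal G$ and $(\pi(j),B_j,Z'_j)_{1\le j\le i}$. Let $\bar\chi_i$ and $v_i$ be the averages of $\chi(y_j)$ and $\|\chi(y_j)\|^2$ over the $n-i+1$ indices outside $\{\pi(1),\dots,\pi(i-1)\}$. For $i\le k'$, the mean and variance formulas for sampling without replacement give
$$\mathbb E[v_i\mid\mathcal G]=v,\qquad\mathbb E\big[\|\bar\chi_i-\bar\chi\|^2\mid\mathcal G\big]\le\frac{(i-1)\,v}{(n-i+1)(n-1)}\le\frac vn.\tag{6}$$
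The analogous bound holds for averages of $\xi$.

**Step 1: the mean of the score.** Define
$$J(y,x)=\xi(y)(x)-\int\xi(y)(x')\,\mu(dx')+\frac{\langle\xi(y),\xi(x)\rangle}{2K^2}.$$
Then $\int J(y,x)\,\mu(dy)=0$. Centering (3) in both variables gives
$$J(y,x)+J(x,y)=\langle\chi(y),\chi(x)\rangle .$$
If $T=0$, then $R$ has law $\mu$ given $\mathcal G$ and the companions. Hence
$$\mathbb E_1\psi-\mathbb E_0\psi=\sum_{i=1}^{k'}\mathbb E\big[\mathbf 1\{\tau\ge i\}\,J(X_i,y_{\pi(n)})\big].$$

The event $\{\tau\ge i\}$ belongs to $\mathcal G_{i-1}$. Given $\mathcal G_{i-1}$, the case $B_i=0$ contributes zero, and $(\pi(i),\pi(n))$ is a uniform ordered pair of distinct remaining indices. Since $n-i\ge n/2$,
$$\mathbb E[J(X_i,y_{\pi(n)})\mid\mathcal G_{i-1}]=\frac\beta2\cdot\frac{(n-i+1)\|\bar\chi_i\|^2-v_i}{n-i}\ge\frac\beta2\Big(\frac{\|\bar\chi\|^2}2-\|\bar\chi_i-\bar\chi\|^2-\frac{2v_i}n\Big).$$
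Sum over $i$, drop the indicators from the negative terms, and use (6):
$$\mathbb E_1\psi-\mathbb E_0\psi\ge\frac{\beta k'}4\Big(\mathbb E\big[\omega\|\bar\chi\|^2\big]-\frac{6\,\mathbb Ev}n\Big).$$
The left side is $3(a+2K^2)$ times the advantage of the attack. If this advantage is at most $\delta D$, then (5) yields
$$\mathbb E\big[\omega\|\bar\chi\|^2\mid F\big]\le\frac{12D(a+2K^2)}{\beta k'}+\frac{48m_2}{n\delta}.\tag{7}$$

**Step 2: the stopping time.** Work conditionally on $\mathcal G$. Decompose $W_j$ into a martingale and the sum of the drifts $\mathbb E[\xi(X_i)\mid\mathcal G_{i-1}]$. Each drift is $\beta$ times the average of $\xi$ over the remaining indices. By the analogue of (6), its expected norm is at most $\beta K\|\bar\chi\|+\sqrt{u/n}$. The martingale stopped at $\tau\wedge j$ has second moment at most $ju$.

For $j<k'$, the event $\tau\le j$ implies $\|W_{\tau\wedge j}\|>a$. Markov's inequality and $j\le n$ give
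$$\mathrm P\{\tau\le j\mid\mathcal G\}\le\frac{2\sqrt{ju}+j\beta K\|\bar\chi\|}{a}.$$
Let
$$t=\min\Big\{k',\ \frac{a^2}{64u},\ \frac{a}{4\beta K\|\bar\chi\|}\Big\},\qquad j=\lceil t\rceil-1 .$$
The probability above is then at most $1/2$, so $\mathbb E[\tau\mid\mathcal G]\ge t/2$. Therefore
$$\frac1\omega\le2\Big(1+\frac{64k'u}{a^2}+\frac{4k'\beta K\|\bar\chi\|}a\Big).\tag{8}$$

**Step 3: the threshold.** Let $\gamma=\mathbb E[\|\bar\chi\|\mid F]$. If $\gamma=0$, there is nothing to prove. Otherwise choose
$$a=16\sqrt{k'm_4}+4k'\beta K\gamma .$$
By (5) and (8), $\mathbb E[1/\omega\mid F]\le4$. The Cauchy–Schwarz inequality and (7) give
$$\gamma^2\le4\,\mathbb E\big[\omega\|\bar\chi\|^2\mid F\big]\le192DK\gamma+\frac{D\,(768\sqrt{k'm_4}+96K^2)}{\beta k'}+\frac{192m_2}{n\delta}.$$
An inequality $\gamma^2\le c_1\gamma+c_2$ with $c_1,c_2\ge0$ implies $\gamma\le c_1+\sqrt{c_2}$. The claim follows from $\mathbb E[|G|\mid F]\le\gamma$, $k'\ge k/2$ and $768\sqrt2<33^2$. ∎

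## Appendix C. Proof of the Upper Bounds in Theorems 2 and 3

The assumptions on $\Phi$ imply that $\Phi(t)/t$ is non-decreasing and that $L(1)=1$. They also imply
$$\Phi(L(w))\le1/w,\qquad t\le wL(w)\,\Phi(t)\quad\text{for }t>L(w).\tag{9}$$
For the second inequality, use $\Phi(t)/t\ge\Phi(t')/t'>1/(wt')$ and let $t'\downarrow L(w)$.

Append an independent uniform variable to $\hat\theta$. This changes neither $G$ nor $\Delta_k$, and provides an event $F\in\mathcal G$ of probability $\delta$ with $\mathbb E[|G|\mid F]=\|G\|_{(\delta)}$. Write $D=\Delta/\delta$ and $\Gamma=\Gamma_\delta(\Delta)$.

**Truncation.** We have $\mathbb E[\Phi(|R|)\mid F]\le1/\delta$. By (9), replacing $\varrho$ with $\varrho\mathbf 1\{|\varrho|\le L(\delta w)\}$ changes $\mathbb E[|G|\mid F]$ by at most
$$2\,\mathbb E\big[|R|\mathbf 1\{|R|>L(\delta w)\}\mid F\big]\le2wL(\delta w).\tag{10}$$
If $x_D(1)\ge1$, taking $w=1$ gives $\|G\|_{(\delta)}\le4L(\delta)\le4\Gamma$, and we are done.

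Otherwise, note that $x_D(w)/w$ is continuous, decreasing and unbounded near zero. So there is $w_*\in(0,1)$ with $x_D(w_*)=w_*$, and
$$L(\delta w)\,x_D(w)\le\Gamma\qquad\text{for }w_*\le w\le1.\tag{11}$$
Truncate at $K=L(\delta w_*)$. By (11), the error (10) is at most $2\Gamma$, and
$$DK\le\Gamma,\qquad\frac{DK^2}{\beta k}\le\Gamma^2 .$$

**Moments of the truncated loss.** Suppose $Y\ge0$ and $\mathbb E\Phi(Y)\le1/c$, where $\delta w_*\le c\le1$. Then
$$\mathbb E\big[Y^j\mathbf 1\{Y\le K\}\big]\le\frac2c\ \sup_{\delta w_*\le w\le c}wL(w)^j.\tag{12}$$
Indeed, values up to $L(c)$ contribute at most $L(c)^j$. For $L(c)<t\le K$, the number $w=1/\Phi(t)$ lies in $[\delta w_*,c]$ and satisfies $t\le L(w)$. Hence $t^j\le\Phi(t)\,wL(w)^j$, and taking expectations proves (12).

Apply (12) conditionally on $F$, with $c=\delta$ and $j=4$. Together with (11), this gives
$$m_4\le2\sup_{w_*\le w\le1}wL(\delta w)^4,\qquad\frac{D\sqrt{km_4}}{\beta k}\le\sqrt2\,\Gamma^2 .$$
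Next apply (12) with $c=1$ and $j=2$. Splitting the supremum at $w=\delta$ and using (11) gives
$$\frac{m_2}{n\delta}\le2\max\{\Gamma,\Xi_\delta\}^2 .$$

Proposition 1, applied to the truncated loss, now yields
$$\|G\|_{(\delta)}\le\Big(2+192+33\sqrt{3+\sqrt2}\Big)\max\{\Gamma,\Xi_\delta\}\le270\max\{\Gamma,\Xi_\delta\}.$$
We used $\Delta_k\le\Delta$ only to bound the advantage of the attack of Section 3.3. This proves the statement about that attack in Theorem 2 as well. ∎

## Appendix D. Proof of the Lower Bounds in Theorems 2 and 3

Fix $w\in(0,1]$, and put $D=\Delta/\delta$ and $K=L(\delta w)$. Let $x_1,x_2,x_3$ be the three summands of $x_D(w)$, in order. We construct two instances with loss in $\{0,K\}$ that satisfy
$$\mathrm P\{R=K\}=w/2,\qquad\mathbb EG=0,\qquad\Delta_k\le D.$$

**Sampling error.** Take a fixed model whose loss is $K$ on a set of probability $w/2$. Then $\Delta_k=0$ and $|G|=K|Y|/n$, where $Y$ is a centered binomial variable with variance $v\ge nw/4$ and $\mathbb EY^4\le v+3v^2$. Hölder's inequality gives
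$$\mathbb E|Y|\ge\frac{v^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac12\min\{v,\sqrt v\}.$$
Hence
$$\mathbb E|G|\ge\frac K8\min\{w,x_3\}.\tag{13}$$

**A hidden sign.** This instance is needed only if $D>0$. Put $x=\frac12\min\{w,\max\{x_1,x_2\}\}$. For $t\in[-1,1]$, define a law on $\{-1,0,1\}$ by
$$Q_t(\pm1)=\frac{w\pm tx}2,\qquad Q_t(0)=1-w .$$
Let $p_Z$ be uniform on $[N]$, with $N\ge2n$. The algorithm draws a secret fair sign $\varepsilon$ and outputs a labeling $h:[N]\to\{-1,0,1\}$. Given $\varepsilon$ and $\mathbf Z$, the labels are independent, with law $Q_\varepsilon$ on the training set and $Q_0$ elsewhere. The loss is $K\mathbf 1\{h(z)=1\}$.

Averaging over $\varepsilon$ gives $\mathrm P\{R=K\}=w/2$. If the training set has $n'$ distinct points, then
$$\mathbb E[G\mid\varepsilon,\mathbf Z]=-\varepsilon\,\frac{Kx}2\Big(1-\frac{n'}N\Big).$$
Thus $\mathbb EG=0$, and
$$\mathbb E|G|\ge\frac{Kx}4=\frac K8\min\{w,\max\{x_1,x_2\}\}.\tag{14}$$

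It remains to bound the white-box advantage as $N\to\infty$. Condition on the event that $Z_1,\dots,Z_n,Z_0',\dots,Z_k'$ are distinct, whose probability tends to one. The positions $S_0,\dots,S_k$ are then independent of $T$, the $B_i$, $\varepsilon$ and the labels $h(S_i)$.

Given all these variables, the remaining training points form a uniform subset $A$, of fixed size at most $n$, of the other $N'=N-k-1$ positions. Let $A'$ be an independent copy of $A$. Since $\chi^2(Q_\varepsilon\|Q_0)=x^2/w\le1$, the labels at these $N'$ positions have $\chi^2$-divergence from $Q_0^{\otimes N'}$ equal to
$$\mathbb E\,(1+x^2/w)^{|A\cap A'|}-1\le\frac{2^nn^2}{N'}\longrightarrow0 .$$
In the limit, the attacker therefore learns only $(h(S_0),\dots,h(S_k))$.

The law of this vector is $\frac12\sum_\varepsilon Q_\varepsilon\otimes Q_{\beta\varepsilon}^{\otimes k}$ if $T=1$, and $\frac12\sum_\varepsilon Q_0\otimes Q_{\beta\varepsilon}^{\otimes k}$ if $T=0$. The difference is $\frac12(Q_1-Q_0)\otimes(Q_\beta^{\otimes k}-Q_{-\beta}^{\otimes k})$, so
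$$\limsup_{N\to\infty}\Delta_k\le\frac x2\,\big\|Q_\beta^{\otimes k}-Q_{-\beta}^{\otimes k}\big\|_{\mathrm{TV}} .$$

By subadditivity, the last distance is at most $k\beta x$. The Hellinger affinity of $Q_\beta$ and $Q_{-\beta}$ is
$$\zeta=1-w+\sqrt{w^2-\beta^2x^2}\ge1-\beta^2x^2/w,$$
so the distance is also at most $\sqrt{1-\zeta^{2k}}\le\beta x\sqrt{2k/w}$. Combining these bounds,
$$\limsup_{N\to\infty}\Delta_k\le\frac x2\min\Big\{1,\ \frac{3\beta kx}{1+\sqrt{kw}}\Big\}\le\frac{3D}8,$$
because $x\le x_1/2$ or $x\le x_2/2$. Hence $\Delta_k\le D$ for large $N$.

**Conclusion.** By (13) and (14), one of the two instances has
$$\mathbb E|G|\ge\frac1{24}L(\delta w)\min\{w,x_D(w)\}.$$
Run it with probability $\delta$, according to an independent coin that is included in the output. Otherwise output a fixed model with zero loss.

The resulting instance has advantage at most $\delta D=\Delta$ and $\mathbb EG=0$. By (9), it has $\mathbb E\Phi(|R|)=\frac12\delta w\,\Phi(K)\le1$. Moreover, $\|G\|_{(\delta)}$ is at least the mean of $|G|$ given that the coin selects the construction. Taking the supremum over $w$ completes the proof. ∎
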